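# A Short Proof of Adaptivity for a Corrected One-Step Estimator in Heteroskedastic Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the theorem of Jin, Su and Xiao (2014) that a one-step estimator of the conditional mean and variance functions adapts to an unknown error density. The theorem is false as stated, even for Gaussian errors, because the re-centering term in the score creates a bias that dominates the standard deviation. We replace one factor in that term by the constant 1 and give a short, self-contained proof that the resulting estimator has the claimed limit law. Besides the original assumptions, we require a finite fourth moment, a lower bound on the bandwidth, a nondegenerate design and variance function, and an integrability condition on the error density that is automatic for local linear fits. Some addition is unavoidable: under the original assumptions alone, no estimator of the variance attains the claimed rate for every error density.

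**JEL classifications:** C13, C14

**Key Words:** Adaptive Estimation, Conditional Heteroskedasticity, Local Polynomial Estimation, One-step Estimator, Trimming Bias.

## 1 Introduction

Let the observations $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ be generated by

$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the errors are independent of the regressors and have mean zero, variance one and an unknown density $f$. An estimator of $(m(x),\sigma^2(x))$ is called adaptive if it has the limit law of the local likelihood estimator that uses the true $f$.

Aerts and Claeskens (1997) study local likelihood estimation with a known density, and Fan and Yao (1998) estimate $\sigma^2(\cdot)$ by local least squares. Linton and Xiao (2007) obtain an adaptive estimator of $m$ when $\sigma$ is constant. Young, Shah and Samworth (2026) adapt to the error distribution without assuming independence, using a different, cross-fitted estimator of the conditional mean. The work closest to ours is Jin, Su and Xiao (2014, JSX hereafter), who estimate $m$ and $\sigma^2$ jointly. Their main result, Theorem 3.1, asserts that one Newton–Raphson step with a trimmed and re-centered kernel score is adaptive.¹ Theirs is the only proof of this result known to us.

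That statement cannot be proved as printed, because it is false. We prove its full conclusion after changing one factor in the estimator and adding Assumption A8 below. This assumption requires a fourth moment, limits undersmoothing, excludes degenerate designs and variances, and makes a kernel bias integral finite. We retain every dimension, polynomial order, link function and trimming rate allowed by JSX, and we need neither symmetry of $f$ nor sample splitting. Under the same assumptions, the same argument shows that the uncorrected estimator fails.

The proof in JSX uses twelve lemmas, third-order U-statistics, and uniform rates for three derivatives of the density estimate. Ours uses five lemmas, all proved here, and relies on nothing deeper than Bernstein's inequality and the Lindeberg theorem. Three devices account for the saving. First, we measure the error of the density estimate in $L^1$, where second-moment calculations suffice. Second, we write the error of the estimated score as a mixture of translates of one fixed function, so that its dependence on the data no longer matters. Third, we expand the true density in the parameter, and never form a Hessian of the estimated likelihood.

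Several ingredients are classical. Trimming goes back to Bickel (1982). Reducing adaptivity to consistency of the estimated score and smallness of its mean, and expanding the density instead of the score, follow Schick (1987), Klaassen (1987) and van der Vaart (1998, Section 25.8). Our re-centering is an integration by parts of Stein type (see Ley and Swan, 2013). Lemma A.2 is a smooth-function analogue of the residual expansions of Akritas and Van Keilegom (2001) and Neumeyer and Van Keilegom (2010). Devroye et al. (2012) study residual density estimates in $L^1$, and Lemma A.4 uses an oscillation bound of the kind studied by Stute (1982).

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the Lebesgue norms on $\mathbb R$, and $\mathbf e_1$ for the first coordinate vector. The constants $C,c>0$ may change from line to line.

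## 2 The Model and Estimator

### 2.1 The Local Likelihood Model

Fix an interior point $x$ of the support $\mathcal X$ of $X_i$, an order $p$, a kernel $K$ and a bandwidth $h$. Let $\mathbf z(u)\in\mathbb R^N$ list the monomials $u^{\mathbf j}$ with $|\mathbf j|\le p$ by increasing degree, and let $\mathbf z_+(u)$ list those of degree $p+1$. Put

$$M=\int K\mathbf z\mathbf z^\top,\quad \Gamma=\int K^2\mathbf z\mathbf z^\top,\quad B=\int K\mathbf z\mathbf z_+^\top,\quad \bar H=I_2\otimes\operatorname{diag}(h^{|\mathbf j|})_{|\mathbf j|\le p}.$$

The link function is $\varphi(v)=v$ or $\varphi(v)=\exp(v)$. Let $\eta_1=m$ and $\eta_2=\varphi^{-1}(\sigma^2)$. The vector $\beta^0\in\mathbb R^{2N}$ stacks the Taylor coefficients of $\eta_1$ and $\eta_2$ at $x$ up to order $p$, and $\eta^{(p+1)}$ stacks those of order $p+1$. For $\beta=(\beta_1^\top,\beta_2^\top)^\top$ let

$$P_i(\beta_s)=\beta_s^\top\mathbf z(X_i-x),\qquad \varepsilon_i(\beta)=\frac{Y_i-P_i(\beta_1)}{\varphi(P_i(\beta_2))^{1/2}}.$$

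The location and scale scores are built from $\psi=f'/f$ and $\rho(e)=1+e\psi(e)$. Write $\zeta=(\psi,\rho)^\top$, $\Sigma=E\zeta(\varepsilon)\zeta(\varepsilon)^\top$, and

$$A(v)=\operatorname{diag}\Big(\varphi(v)^{-1/2},\frac{\varphi'(v)}{2\varphi(v)}\Big),\qquad A_x=A(\eta_2(x)),\qquad \mathcal I=f_X(x)A_x\Sigma A_x,$$

where $f_X$ is the density of $X_i$. Thus $\mathcal I$ is the information matrix (2.4) of JSX. Their first five assumptions are as follows.

**A1.** The sequences $(X_i)$ and $(\varepsilon_i)$ are IID and independent of each other, with $E\varepsilon=0$ and $E\varepsilon^2=1$. The density $f$ is positive. It and its first $p+2$ derivatives are bounded, and $f^{(p+2)}$ is Lipschitz.

**A2.** (i) $E\zeta(\varepsilon)=0$ and $E\|\zeta(\varepsilon)\|^{2\gamma}<\infty$ for some $\gamma>1$. (ii) $\Sigma$ is positive definite. (iii) $\zeta'(\varepsilon)$ and $\zeta''(\varepsilon)$ are integrable. (iv) For $s=1,2,3$ and $0\le t\le s$, the values of $e^t(\log f)^{(s)}(e)$ at $e=(Y-v_1)/\varphi(v_2)^{1/2}$ have a square-integrable envelope $J(Y)$ over $(v_1,v_2)$ near $(\eta_1(x),\eta_2(x))$.

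**A3.** The set $\mathcal X$ is compact, and on it $f_X$ is differentiable and bounded away from $0$ and $\infty$. The functions $\eta_1,\eta_2$ have bounded Lipschitz derivatives of order $p+1$.

**A4.** $K$ is a product of copies of a symmetric, compactly supported density of bounded variation, and $u^{\mathbf j}K(u)$ is Lipschitz for $|\mathbf j|\le 2p+1$.

**A5.** $h\to0$, $nh^d\to\infty$, and $nh^{2(p+1)+d}\to C_2\in[0,\infty)$.

We read the smoothness of $\eta_1,\eta_2$ as holding on a neighborhood of $\mathcal X$, as Taylor's theorem requires.

### 2.2 The One-Step Estimators

Let $g$ be a density supported on $[0,1]$ with two bounded derivatives on $\mathbb R$. For a trimming level $b$, put $g_b(z)=b^{-1}g(z/b-1)$ and $G_b(z)=\int_{-\infty}^zg_b$. The estimators are computed in three steps.

1. Fit local polynomials of order $p$, with kernel $K$ and bandwidth $h_1$, first to $Y_i$ and then to $(Y_i-\tilde m(X_i))^2$. Call the fits $\tilde m$ and $\tilde\sigma^2$. Let $\tilde\beta$ consist of the Taylor coefficients, up to order $p$, of the first polynomial fitted at $x$ and of $\varphi^{-1}$ applied to the second. Put $\tilde\varepsilon_j=(Y_j-\tilde m(X_j))/\tilde\sigma(X_j)$. If $\tilde\sigma^2(X_j)\le0$, give $\tilde\varepsilon_j$ any real value.

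2. With a kernel $k_0$ and bandwidth $h_0$, let $\tilde f_i(e)=(nh_0)^{-1}\sum_{j\ne i}k_0((e-\tilde\varepsilon_j)/h_0)$. Define $\tilde\zeta_i$ like $\zeta$, with $\tilde f_i$ in place of $f$.

3. Let $w_i=(nh^d)^{-1}K((X_i-x)/h)$, $Z_i=\mathbf z((X_i-x)/h)$ and $A_i(\beta)=A(P_i(\beta_2))$. With the braces evaluated at $e=\varepsilon_i(\beta)$, and set to zero where $\tilde f_i\le b$, define
$$\tilde S(\beta)=-\sum_iw_i\Big[A_i(\beta)\Big\{G_b(\tilde f_i)\tilde\zeta_i+L_i\,g_b(\tilde f_i)\tilde f_i'\binom1e\Big\}\Big]\otimes Z_i,\tag{2.1}$$
$$\tilde I(\beta)=\sum_iw_i\Big[A_i(\beta)\big\{G_b(\tilde f_i)\tilde\zeta_i\tilde\zeta_i^\top\big\}A_i(\beta)\Big]\otimes Z_iZ_i^\top.\tag{2.2}$$
The one-step estimator is $\tilde\beta+\bar H^{-1}\tilde I(\tilde\beta)^{-1}\tilde S(\tilde\beta)$.

It remains to choose $L_i$. Equations (2.14)–(2.18) of JSX take

$$L_i=\log\big(\tilde f_i(e)/\varphi(P_i(\beta_2))^{1/2}\big).$$

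We denote the resulting score and estimator by $\tilde S^J$ and $\hat\beta^J$. **Our correction is to take $L_i=1$.** From now on, $\tilde S$ and $\hat\beta$ refer to this choice.

The reason is already visible when $f$ is known. Since $\rho f=(ef)'$, integration by parts gives, for a factor $L(f)$,

$$\int\big\{G_b(f)\rho+L(f)g_b(f)f'e\big\}f\,de=\int\{L(f)-1\}\,g_b(f)ff'e\,de.\tag{2.3}$$

The choice $L=1$ centers the scale score exactly. The choice $L(f)=\log(f/\sigma)$ leaves a mean of order at least $b\log(1/b)$.

## 3 The Main Results

### 3.1 The Corrected One-Step Estimator

The remaining assumptions of JSX concern the tuning of the three steps.

**A6.** The kernel $k_0$ is symmetric and compactly supported, with $\int k_0=1$, $\int u^jk_0=0$ for $1\le j\le p$, and $\int u^{p+1}k_0\ne0$. Its first three derivatives are Lipschitz, which we read as holding on $\mathbb R$.

**A7.** $b\propto h^\tau$ with $0<\tau<1/3$, $h_0\propto h/\log n$, and $h_1\propto h/\log n$.

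Note that A6 forces $p$ to be odd. Let $M_n(y)=(nh_1^d)^{-1}\sum_l(K\mathbf z\mathbf z^\top)((X_l-y)/h_1)$. We add the following assumption.

**A8.** (i) $E\varepsilon^4<\infty$. (ii) $\liminf nh^{d+7/2}b^{3/2}>0$. (iii) Both $\sigma^2(y)$ and the smallest eigenvalue of $EM_n(y)$ are bounded away from zero, uniformly over $y\in\mathcal X$ and large $n$. (iv) $\int(1+\|\zeta\|)|f^{(p+1)}|<\infty$.

Part (ii) holds whenever $C_2>0$. It also permits some undersmoothing, though less than A5 does. The eigenvalue condition holds, for example, if $\mathcal X$ is convex and $K(0)>0$. Part (iv) follows from A1–A3 when $p=1$.² JSX use conditions of all four kinds without listing them: see, respectively, their Remark C1, their Lemma C.2, their (C.4) and Appendix D, and the kernel bias terms in their Lemma B.5.

**Theorem 3.1** *Under A1–A8, the estimator with $L_i=1$ satisfies*

$$\sqrt{nh^d}\Big[\bar H(\hat\beta-\beta^0)-h^{p+1}(I_2\otimes M^{-1}B)\,\eta^{(p+1)}\Big]\xrightarrow{d}N\big(0,\ \mathcal I^{-1}\otimes M^{-1}\Gamma M^{-1}\big).\tag{3.1}$$

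This is display (3.1) of JSX, which is the limit law of the infeasible local likelihood estimator.

### 3.2 The Original Estimator and Assumptions

Define

$$\kappa_n=\log(1/b)\int_{\mathbb R}\int_0^{f(e)}t\,g_b(t)\,dt\,de .$$

**Theorem 3.2** *Under A1–A8, $\sqrt{nh^d}\,\kappa_n\to\infty$ and*

$$\kappa_n^{-1}\bar H(\hat\beta^J-\beta^0)\xrightarrow{p}-\Big[A_x^{-1}\Sigma^{-1}\binom01\Big]\otimes\mathbf e_1\neq0.$$

*Hence (3.1) fails for $\hat\beta^J$. Moreover, for each fixed $C$, with probability tending to one $\tilde S^J$ has no zero satisfying $\|\bar H(\beta-\beta^0)\|\le C(nh^d)^{-1/2}$.*

The variance estimate is therefore biased downward, and the mean estimate has a bias of the same order whenever $E\psi(\varepsilon)\rho(\varepsilon)\neq0$. For a concrete counterexample to Theorem 3.1 of JSX, take $d=p=1$, a uniform design, $m=0$, $\sigma=1$, normal errors, the Epanechnikov kernel $K$, $h=n^{-1/5}$, and any $\tau\in(0,1/3)$.

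The error lies in the proof of their Lemma B.4. The theorem on differentiating limits used there shows that the difference between the trimmed and untrimmed mean scores tends to zero. The proof needs this difference to be $o((nh^d)^{-1/2})$.

Since $\bar H\tilde S^J$ is the gradient of their trimmed profile likelihood, the last assertion of Theorem 3.2 also contradicts their Theorem 3.3, with $\beta^0$ interior to the parameter set as in their proof.

Changing the estimator is not enough by itself. Assumption A5 allows $nh^d=(\log n)^{1/2}$, and then the first-step window at $x$ is empty with probability tending to one. There is also an obstruction that applies to every estimator.

**Proposition 3.3** *Fix $m=0$, a design satisfying A3, and a positive sequence $r_n\to0$. No sequence of estimators $\check\sigma_n^2$ satisfies $\check\sigma_n^2-\sigma^2=O_p(r_n)$ for every constant $\sigma^2>0$ and every $f$ satisfying A1–A2.*

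Thus further restrictions on the bandwidth and on the error distribution are needed. We do not claim that A8 is the weakest possible set of restrictions.

## 4 Conclusions

Under A1–A8, the one-step estimator of JSX is dominated by a trimming bias, and it becomes adaptive when the logarithm in its re-centering term is replaced by 1. Both facts follow from one expansion of the estimated score. We have not determined the weakest moment condition or the widest bandwidth range for which (3.1) holds.

## Notes

¹ All statements about JSX refer to the version dated March 12, 2014. We have not compared it with the journal version.

² Applying A2(iv) on the event that $X$ is near $x$ gives $E\psi'(\varepsilon)^2<\infty$. For a smooth compactly supported cutoff $0\le\chi\le1$ with $|\chi'|\le1$, integration by parts gives $\int\chi^4\psi^4f=-\int(3\chi^4\psi^2\psi'+4\chi^3\chi'\psi^3)f$. Hölder's inequality then bounds the left side uniformly in $\chi$. So $f''/f=\psi'+\psi^2$ is square integrable under $f$, and A8(iv) follows by Cauchy–Schwarz.

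# APPENDIX

## A Notation and Some Preliminary Results

Write $U_n\lesssim a_n$ if $U_n=O_p(a_n(\log n)^C)$ for some $C$, with $O$ in place of $O_p$ for nonrandom quantities. If $U_n$ depends on an index or a parameter, the bound applies to its supremum. By A5 and A7, $b=O(n^{-c})$. Hence $U_n\lesssim b^ca_n$ implies $U_n=o_p(a_n)$.

**Rates.** Put

$$r=(nh^d)^{-1/2},\qquad T=C_0b^{-1/3},\qquad \omega=h^{-1/2}b^{3/2},\qquad \Omega=h^{-1/2}b^{1/6}\propto\omega T/b .$$

Assumptions A5, A7 and A8(ii) give

$$h=o(b^3),\quad \omega\to\infty,\quad h^{p+1}=O(r),\quad n^{-1}\le r^2h,\quad r=O(h^2\omega^{1/2})=O(h^{7/4}b^{3/4})=O(b^6).\tag{A.1}$$

**The error density.** By A2, both $\zeta f=(f',(ef)')^\top$ and its derivative $(\zeta'+\psi\zeta)f$ are integrable. So $\zeta f$ is bounded and $f''\in L^1$. Also $(e^3f)'=e^2(2+\rho)f$ is integrable by A8(i), so $e^3f$ is bounded. We choose $C_0$ so that $f(e)\le b/2$ for $|e|\ge T$.

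**The trimmed score.** Let $\lambda_b(z)=G_b(z)/z+g_b(z)$. For a function $y$, define

$$\zeta_b[y](e)=\big(\lambda_b(y)y',\ G_b(y)+e\lambda_b(y)y'\big)^\top,\qquad \zeta_b=\zeta_b[f].$$

When $L_i=1$, the brace in (2.1) is $\zeta_b[\tilde f_i]$. The function $\zeta_bf$ is the derivative of the compactly supported function $(1,e)^\top fG_b(f)$. Moreover $\|\zeta_b\|\le C(1+\|\zeta\|)$, with $\zeta_b=0$ where $f\le b$ and $\zeta_b=\zeta$ where $f\ge2b$. Finally,

$$P(f(\varepsilon)<2b)\le4bT+T^{-2}=O(b^{2/3}),$$

so Hölder's inequality gives $E(1+\|\zeta(\varepsilon)\|)^21\{f(\varepsilon)<2b\}=O(b^c)$. Consequently

$$E\zeta_b(\varepsilon)=0,\quad \|\zeta_b\|_1\le C/b,\quad E\|\zeta_b(\varepsilon)-\zeta(\varepsilon)\|^2=O(b^c),\quad \int G_b(f)\zeta\zeta^\top f=\Sigma+O(b^c).\tag{A.2}$$

**Lemma A.1** *Let $\xi_1(\cdot),\dots,\xi_n(\cdot)$ be independent random functions on a subset of a fixed Euclidean space, of diameter at most $n^C$. Let $v_n\ge n^{-C}$. Suppose that, for all $\theta$ and $\epsilon>0$,*

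$$|\xi_i(\theta)|\le v_n,\qquad \sum_iE\xi_i(\theta)^2\le v_n^2,\qquad E\sup_{\|\theta'-\theta\|\le\epsilon}|\xi_i(\theta')-\xi_i(\theta)|\le n^C\epsilon .$$

*Then $\sup_\theta|\sum_i\{\xi_i(\theta)-E\xi_i(\theta)\}|\lesssim v_n$.*

**The design.** By A4 and Lemma A.1, $\sup_{y\in\mathcal X}\|M_n(y)-EM_n(y)\|\lesssim r$. So, with probability tending to one, all eigenvalues of all $M_n(y)$ lie in $[1/C,C]$, and $\sum_iw_i\le C$. From now on we condition on such a design, except when taking limits of design averages. All bounds are uniform over these designs. In particular, $\max_iw_i+\sum_iw_i^2\le Cr^2$.

For a function $u$ with a Lipschitz derivative, let $[u]=\|u\|_\infty+\|u'\|_\infty+\|u''\|_\infty$.

**Lemma A.2** *Under A1–A8:*

*(i) $\|\bar H(\tilde\beta-\beta^0)\|\lesssim r$.*

*(ii) There are a random vector $\tilde\alpha=o_p(r)$, a random variable $Q\lesssim r^2$, and random linear functionals $U_1,U_2$ such that, whenever $[u]<\infty$,*

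$$\frac1n\sum_ju(\tilde\varepsilon_j)=\int uf+\tilde\alpha^\top\!\int u\zeta f+U_1(u)+U_2(u).$$

*Here $|U_2(u)|\le Q[u]$ for all $u$ simultaneously. Uniformly over nonrandom $u$,*

$$E|U_1(u)|\lesssim n^{-1/2}\{Eu(\varepsilon)^2\}^{1/2}+r^2\{E(1+\varepsilon^2)u'(\varepsilon)^2\}^{1/2}.$$

Let $\tilde f$ be the kernel estimate based on all $n$ residuals. Let $k_{h_0}=h_0^{-1}k_0(\cdot/h_0)$ and $\bar f=k_{h_0}*f$.

**Lemma A.3** *Under A1–A8, for $s=0,1,2$,*

$$\|(\tilde f-\bar f)^{(s)}\|_1\lesssim h^{-s}r\omega^{1/2},\qquad \|(\tilde f-f)^{(s)}\|_1\lesssim h^{2-s}\omega .$$

**The local parameter.** We regard functions of $\beta$ as functions of $\theta=\bar H(\beta-\beta^0)$, and write $A_i$ for $A_i(\theta)$ at $\theta=0$. Let $\Theta_n=\{\|\theta\|\le r(\log n)^{C_1}\}$. By Lemma A.2(i), we can choose $C_1\geq1$ so that $\tilde\theta\in\Theta_n$ with probability tending to one.

For $w_i>0$, the errors $P_i(\beta_s)-\eta_s(X_i)$, $s=1,2$, form the vector

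$$t_i(\theta)=(I_2\otimes Z_i)^\top\theta-\delta_i,\qquad \delta_i=h^{p+1}\Big\{\big(I_2\otimes\mathbf z_+(\tfrac{X_i-x}h)\big)^\top\eta^{(p+1)}+o(1)\Big\}.$$

On $\Theta_n$ we have $\|t_i\|\lesssim r$. We can write $\varepsilon_i(\theta)=(\varepsilon_i-\mu_i)/(1+\varsigma_i)$, where $\mu_i,\varsigma_i$ are uniformly Lipschitz in $\theta$ and $\|(\mu_i,\varsigma_i)^\top-A_it_i\|\lesssim r^2$. The density of $\varepsilon_i(\theta)$ is $f_{i\theta}(e)=(1+\varsigma_i)f(\mu_i+(1+\varsigma_i)e)$. It is uniformly bounded, and for $|e|\le T$ Taylor's theorem gives

$$|f_{i\theta}-f-f\zeta^\top A_it_i(\theta)|\lesssim r^2T^2,\qquad |f_{i\theta}-f|\lesssim r.\tag{A.3}$$

A *trimmed monomial of degree $k$* is a map

$$\Phi[y](e)=e^j\lambda(y(e))\,y'(e)^k,\qquad 0\le j\le k\le2,$$

where $\lambda$ is nonrandom, vanishes on $(-\infty,b]$, and satisfies $\|\lambda^{(l)}\|_\infty\lesssim b^{-k-l}$ for $l=0,1,2$. The entries of $\zeta_b[y]$ are sums of trimmed monomials of degree at most one. Those of the brace in (2.2) are sums of trimmed monomials of degree at most two. One lemma therefore handles both.

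**Lemma A.4** *Assume A1–A8. Let $\Phi$ be a trimmed monomial of degree $k$. Let $q_i(\theta)$ be functions determined by the design, uniformly bounded and Lipschitz on $\Theta_n$. With probability tending to one, $\Phi[\tilde f]$ vanishes outside $[-T,T]$. Moreover, uniformly on $\Theta_n$,*

$$\|\Phi[\tilde f]-\Phi[f]\|_1\lesssim h\Omega^k,\tag{A.4}$$

$$\Big|\sum_iw_iq_i(\theta)\Big\{\Phi[\tilde f_i](\varepsilon_i(\theta))-\int\Phi[\tilde f]f_{i\theta}\Big\}-\sum_iw_iq_i(0)\Big\{\Phi[f](\varepsilon_i)-\int\Phi[f]f\Big\}\Big|\lesssim rh^{1/2}\Omega^k,\tag{A.5}$$

$$\Big|\sum_iw_iq_i(\theta)\Phi[\tilde f_i](\varepsilon_i(\theta))-\sum_iw_iq_i(0)\int\Phi[f]f\Big|\lesssim h\Omega^k.\tag{A.6}$$

We apply these bounds with $h^{1/2}\Omega=b^{1/6}$, $h\Omega=O(b^{5/3})$ and $h\Omega^2=b^{1/3}$.

**Lemma A.5** *Under A1–A8, $\int\zeta_b[\tilde f]f=o_p(r)$.*

## B Proof of the Main Results

### B.1 Proof of Theorem 3.1

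Define

$$V_n=-\sum_iw_i[A_i\zeta(\varepsilon_i)]\otimes Z_i,\quad B_n=\sum_iw_i[A_i\Sigma A_i\delta_i]\otimes Z_i,\quad J_n=\sum_iw_i[A_i\Sigma A_i]\otimes Z_iZ_i^\top .$$

By (A.2), (A.4) and the boundedness of $\zeta f$,

$$\|\zeta_b[\tilde f]\|_1\lesssim1/b,\qquad \Big\|\int\zeta_b[\tilde f]\zeta^\top f-\Sigma\Big\|\lesssim b^c.$$

Integrate (A.3) against $\zeta_b[\tilde f]$. The remainder is $\lesssim r^2T^2/b\lesssim rb^4$. With Lemma A.5, this gives, uniformly in $i$ and $\theta\in\Theta_n$,

$$\int\zeta_b[\tilde f]f_{i\theta}=\Sigma A_it_i(\theta)+o_p(r).$$

Now apply (A.5) to the entries of $\tilde S(\theta)$, with error $\lesssim rb^{1/6}$. Since $E\zeta_b(\varepsilon)=0$,

$$\tilde S(\theta)=-\sum_iw_i\big[A_i\zeta_b(\varepsilon_i)+A_i(\theta)\Sigma A_it_i(\theta)\big]\otimes Z_i+o_p(r).$$

Replacing $\zeta_b$ by $\zeta$ adds a centered sum with variance $O(r^2b^c)$, by (A.2). Replacing $A_i(\theta)$ by $A_i$ adds a term $\lesssim r^2$. Hence, uniformly on $\Theta_n$,

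$$\tilde S(\theta)=V_n+B_n-J_n\theta+o_p(r).\tag{B.1}$$

For the information matrix, (A.6) and (A.2) give

$$\|\tilde I(\theta)-J_n\|\lesssim b^c.\tag{B.2}$$

The design averages converge by a change of variables and Chebyshev's inequality:

$$J_n\xrightarrow{p}\mathcal I\otimes M,\qquad h^{-p-1}B_n\xrightarrow{p}(\mathcal I\otimes B)\eta^{(p+1)},\qquad r^{-2}\operatorname{Var}(V_n\mid X_1,\dots,X_n)\xrightarrow{p}\mathcal I\otimes\Gamma .$$

Given the design, $V_n/r$ is a linear combination of centered, square-integrable IID vectors with coefficients $O(r)$. The Lindeberg theorem gives $V_n/r\xrightarrow{d}N(0,\mathcal I\otimes\Gamma)$.

Finally, (B.1), (B.2) and $\|\tilde\theta\|\lesssim r$ yield

$$\bar H(\hat\beta-\beta^0)=\tilde I(\tilde\theta)^{-1}\big\{V_n+B_n+(\tilde I(\tilde\theta)-J_n)\tilde\theta+o_p(r)\big\}=(\mathcal I\otimes M)^{-1}(V_n+B_n)+o_p(r).$$

This implies (3.1). ■

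### B.2 Proof of Theorem 3.2

The inner integral in the definition of $\kappa_n$ is at least $b$ where $f\ge2b$. So $\kappa_n\ge b\log(1/b)$ for large $n$, whereas $r=O(b^6)$. This proves the first claim.

Let $\ell_i(\theta)=1+\frac12\log\varphi(P_i(\beta_2))$, which is bounded and Lipschitz on $\Theta_n$ when $w_i>0$. The difference $\tilde S^J-\tilde S$ has the form (2.1), with brace

$$(\log\tilde f_i-\ell_i)\,g_b(\tilde f_i)\tilde f_i'\,(1,e)^\top .$$

Its entries are combinations of trimmed monomials of degree one, with $\lambda(z)=g_b(z)$ or $g_b(z)\log z$. So (A.6) applies, with error $\lesssim b^{5/3}$.

To evaluate the integrals in (A.6), put $\Xi_i(z)=\int_0^z(\ell_i(0)-\log t)\,t\,g_b(t)\,dt$. On $[b,2b]$ we have $\ell_i(0)-\log t=\log(1/b)+O(1)$. Hence, uniformly in $i$,

$$\int(\log f-\ell_i(0))g_b(f)f'\binom1ef\,de=-\int\binom1e\,\{\Xi_i(f)\}'\,de=\binom0{\int\Xi_i(f)}=\kappa_n\binom0{1+o(1)} .$$

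Also $\|\tilde S(\theta)\|\lesssim r$ by (B.1). Therefore, uniformly on $\Theta_n$,

$$\kappa_n^{-1}\tilde S^J(\theta)\xrightarrow{p}-f_X(x)\Big[A_x\binom01\Big]\otimes M\mathbf e_1\ne0 .$$

This proves the assertion about zeros. The limit for $\hat\beta^J$ follows because $\tilde I(\tilde\theta)\xrightarrow{p}\mathcal I\otimes M$ and $\tilde\theta=o_p(\kappa_n)$. ■

### B.3 Proof of Proposition 3.3

We iterate the contamination argument of Bahadur and Savage (1956), in the spirit of the slow-rate results of Devroye (1983).

Let $q_1$ be the $t_5$ density scaled to unit variance. Consider countable mixtures $q$ of the densities $s^{-1}q_1(\cdot/s)$, $s\ge1$, that have finite variance. The bounds $(1+|y|)^j|q_1^{(j)}(y)|\le C_jq_1(y)$ pass to every such $q$. Thus the standardized version of $q$ satisfies A1, and all the functions in A2 are bounded. Its scores have mean zero, and $\Sigma$ is diagonal by symmetry, with positive diagonal entries. So $q$ is an admissible density for $Y$.

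Suppose that $\check\sigma_n^2$ has the stated property. Given $q_k$ with variance $v_k=2-2^{1-k}$, choose $n_k>n_{k-1}$ (with $n_0=0$) such that

$$r_{n_k}\le4^{-k},\qquad P_{q_k}\big(|\check\sigma^2_{n_k}-v_k|\le2^{-k}\big)\ge3/4.$$

Put $\pi_k=2^{-k-2}/n_k$ and $s_k^2=v_k+2^{-k}/\pi_k$. Then

$$q_{k+1}=(1-\pi_k)q_k+\pi_ks_k^{-1}q_1(\cdot/s_k)$$

has variance $v_{k+1}$.

The $q_k$ converge to a mixture $q$ of the same form. Its variance is $2$, by Fatou's lemma and the bound $q\ge q_k\prod_{j\ge k}(1-\pi_j)$. The total variation distance between samples of size $n_k$ from $q$ and from $q_k$ is at most $n_k\sum_{j\ge k}\pi_j\le1/4$. Since $2-v_k=2^{1-k}$,

$$P_q\big(|\check\sigma_{n_k}^2-2|\ge2^kr_{n_k}\big)\ge1/2\quad\text{for all }k,$$

which is a contradiction. ■

## C Proofs of the Technical Lemmas

**Proof of Lemma A.1.** Bernstein's inequality states that a sum of independent centered variables, each bounded by $a$ and with total variance at most $v^2$, exceeds $t$ in modulus with probability at most $2\exp\{-t^2/(2v^2+2at/3)\}$.

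Take an $\epsilon$-net with $\epsilon=v_nn^{-C-1}$ and polynomially many points. At a net point, let $D_i$ be the supremum in the third hypothesis. Then $0\le D_i\le2v_n$, $\sum ED_i\le v_n$ and $\sum ED_i^2\le2v_n^2$. By Bernstein's inequality and a union bound, both $|\sum(\xi_i-E\xi_i)|$ and $\sum D_i$ are $O_p(v_n\log n)$ uniformly over the net. Within distance $\epsilon$ of a net point, the centered sum changes by at most $\sum(D_i+ED_i)$. ■

**Proof of Lemma A.2.** The first-step fits at $X_j$ give observation $l$ the weight

$$W_{jl}=(nh_1^d)^{-1}\mathbf e_1^\top M_n(X_j)^{-1}(K\mathbf z)((X_l-X_j)/h_1).$$

We have $|W_{jl}|\le C(nh_1^d)^{-1}K((X_l-X_j)/h_1)$. This bound is symmetric in $j$ and $l$, and its sum over $l$ is a multiple of the first entry of $M_n(X_j)$. Hence

$$|W_{jl}|\lesssim r^2,\qquad \sum_l|W_{jl}|\le C,\qquad \sum_j|W_{jl}|\le C.\tag{C.1}$$

Let $\sigma_j=\sigma(X_j)$, $a_j=(\tilde m(X_j)-m(X_j))/\sigma_j$ and $y_j=\tilde\sigma^2(X_j)/\sigma_j^2-1$. The weights reproduce polynomials of degree $p$, and $Y_l-\tilde m(X_l)=\sigma_l(\varepsilon_l-a_l)$. So $y_j=c_j+R_j$, and

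$$a_j=O(h_1^{p+1})+\sum_lW_{jl}\frac{\sigma_l}{\sigma_j}\varepsilon_l,\qquad c_j=O(h_1^{p+1})+\sum_lW_{jl}\frac{\sigma_l^2}{\sigma_j^2}(\varepsilon_l^2-1),$$

$$R_j=\sum_lW_{jl}\frac{\sigma_l^2}{\sigma_j^2}(a_l^2-2\varepsilon_la_l),$$

where the $O(\cdot)$ terms depend only on the design.

Let $a_j^-$ and $c_j^-$ omit the summand $l=j$. They are independent of $\varepsilon_j$, and the omitted summands have second moments $\lesssim r^4$. Since $\sum_lW_{jl}^2\lesssim r^2$, A8(i) gives $Ea_j^4\lesssim r^4$ and $Ec_j^2+E(c_j^-)^2\lesssim r^2$.

If $Ev(\varepsilon)=0$ and the constants $\pi_j$ satisfy $\sum\pi_j^2\lesssim r^2$, then

$$E\Big(\sum_j\pi_jv(\varepsilon_j)a_j^-\Big)^2+E\Big(\sum_j\pi_jv(\varepsilon_j)c_j^-\Big)^2\lesssim r^4\,Ev(\varepsilon)^2.\tag{C.2}$$

Indeed, the terms indexed by $j\ne l$ are uncorrelated unless they have the same unordered pair of indices. So the left side is at most $C\,Ev(\varepsilon)^2\sum_j\pi_j^2(h_1^{2p+2}+\sum_lW_{jl}^2)$.

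Apply (C.2) with $v(e)=e$ to the terms $\varepsilon_la_l^-$ in $R_j$, and Minkowski's inequality to the remaining terms. This gives $ER_j^2\lesssim r^4$.

(i) These bounds remain valid with $x$ in place of $X_j$ and any coordinate vector in place of $\mathbf e_1$. So each Taylor coefficient of order $s\le p$ of $m$ or $\sigma^2$, multiplied by $h_1^s$, is estimated with error $\lesssim r$. Replacing $h_1$ by $h$ costs a power of $\log n$. Applying $\varphi^{-1}$ transforms the rescaled coefficients by a fixed map that is smooth near $\sigma^2(x)\mathbf e_1$, and so preserves the rate.

(ii) We claim that

$$\big|u(\tilde\varepsilon_j)-u(\varepsilon_j)+u'(\varepsilon_j)(a_j+\varepsilon_jy_j/2)\big|\le C[u]\big\{a_j^2+(1+\varepsilon_j^2)\min(|y_j|,y_j^2)\big\}.$$

For $|y_j|\le1/2$, this is Taylor's theorem applied to $\tilde\varepsilon_j=(\varepsilon_j-a_j)(1+y_j)^{-1/2}$. For $|y_j|>1/2$, it follows by bounding the left side by $[u](2+|a_j|+|\varepsilon_jy_j|)$, whatever the value of $\tilde\varepsilon_j$.

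Next, $\min(|y_j|,y_j^2)\le4(c_j^-)^2+2|y_j-c_j^-|$. So the functional

$$U_2(u)=\frac1n\sum_j\big\{u(\tilde\varepsilon_j)-u(\varepsilon_j)+u'(\varepsilon_j)(a_j+\varepsilon_jc_j/2)\big\}$$

satisfies $|U_2(u)|\le Q[u]$, where

$$Q=\frac Cn\sum_j\Big\{a_j^2+(1+\varepsilon_j^2)\big((c_j^-)^2+|c_j-c_j^-|+|R_j|\big)\Big\}.$$

Independence of $\varepsilon_j$ and $c_j^-$, together with Cauchy–Schwarz for the other terms, gives $EQ\lesssim r^2$.

Let $v_0,v_1,v_2$ be the functions $u(e)$, $u'(e)$, $eu'(e)$ centered under $f$. Put

$$U_1(u)=\frac1n\sum_j\big\{v_0(\varepsilon_j)-v_1(\varepsilon_j)a_j-v_2(\varepsilon_j)c_j/2\big\},\qquad \tilde\alpha=\frac1n\sum_j\binom{a_j}{c_j/2}.$$

The stated decomposition holds because $\int u\zeta f=-E[u'(\varepsilon)(1,\varepsilon)^\top]$. The bound on $U_1$ follows from the variance of the first average, from (C.2) with $\pi_j=1/n$, and from Cauchy–Schwarz for the omitted summands. The last bound in (C.1) gives $\tilde\alpha=O_p(h_1^{p+1}+n^{-1/2})=o_p(r)$. ■

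**Proof of Lemma A.3.** Let $u_e(t)=h_0^{-1}k_0^{(s)}((e-t)/h_0)$. By Lemma A.2,

$$h_0^s(\tilde f-\bar f)^{(s)}(e)=\tilde\alpha^\top\!\int u_e\zeta f+U_1(u_e)+U_2(u_e).$$

We integrate the modulus of each term over $e$. The first contributes $o_p(r)$, because $\zeta f$ is integrable.

For the second, use $\int F^{1/2}\le\{\pi\int(1+e^2)F\}^{1/2}$, valid for any $F\ge0$. With Fubini's theorem and $E\varepsilon^4<\infty$, it gives

$$E\int|U_1(u_e)|\,de\lesssim(nh)^{-1/2}+r^2h^{-3/2}.$$

For the third, let $u=\int\operatorname{sgn}(U_2(u_e))\,u_e\,de$. By A6, $[u]\le Ch_0^{-2}$. So $\int|U_2(u_e)|\,de=U_2(u)\lesssim r^2/h^2$.

By (A.1), the total is $\lesssim r+r^2/h^2\lesssim r\omega^{1/2}$, which is the first bound. The second follows because $r\omega^{1/2}=O(h^2\omega)$ and, by Taylor's theorem and the symmetry of $k_0$,

$$\|(\bar f-f)^{(s)}\|_1\le Ch_0^{2-s}\|f''\|_1.\qquad ■$$

**Proof of Lemma A.4.** *Step 1: the size of the error.* Put $\|u\|_*=h^{-1}\|u\|_1+\|u'\|_1$. When this is finite, $\|u\|_\infty\le\|u'\|_1/2$, and the product rule gives

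$$\|uv\|_*\le(\|v\|_\infty+h\|v'\|_\infty)\|u\|_*,\qquad \|u^2\|_*\le\|u\|_*^2 .$$

Let $\Delta=\tilde f-f$. By Lemma A.3, $\|\Delta\|_*\lesssim h\omega=O(b^3)$ and $\|\Delta'\|_*\lesssim\omega$. In particular $\|\Delta\|_\infty=o_p(b)$, which proves the claim about the support. Also $\|\tilde f'\|_\infty\lesssim\omega$. Write

$$D=\Phi[\tilde f]-\Phi[f]=e^j\Big\{\lambda(\tilde f)\big((\tilde f')^k-(f')^k\big)+\big(\lambda(\tilde f)-\lambda(f)\big)(f')^k\Big\}.$$

The difference of powers is $0$, $\Delta'$ or $2f'\Delta'+(\Delta')^2$, so its $\|\cdot\|_*$ norm is $\lesssim\omega^k$. Multiplication by $\lambda(\tilde f)$ costs a factor $\lesssim b^{-k}(1+h\omega/b)\lesssim b^{-k}$. The chain rule and the mean value theorem give

$$\|\lambda(\tilde f)-\lambda(f)\|_*\lesssim b^{-k-1}(1+h/b)\|\Delta\|_*\lesssim b^{-k}.$$

Multiplication by $(f')^k$ costs a constant, and multiplication by $e^j$ on $[-T,T]$ costs at most $CT^k$. Hence

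$$\|D\|_*\lesssim(\omega T/b)^k\lesssim\Omega^k,\tag{C.3}$$

which contains (A.4).

*Step 2: restoring the omitted observation.* Since $n^{-1}\le r^2h$, we have $\|\tilde f_i-\tilde f\|_\infty\lesssim r^2$ and $\|\tilde f_i'-\tilde f'\|_\infty\lesssim r^2/h$. Thus

$$\|\Phi[\tilde f_i]-\Phi[\tilde f]\|_\infty\lesssim\Omega^kr^2/h\lesssim rh^{1/2}\Omega^k.$$

In (A.5) we may therefore replace $\Phi[\tilde f_i]$ by $\Phi[\tilde f]=D+\Phi[f]$.

*Step 3: the random function $D$.* Define

$$\nu_\theta(u)=\sum_iw_iq_i(\theta)\Big\{u(\varepsilon_i(\theta))-\int uf_{i\theta}\Big\},\qquad \chi_t(e)=\exp\{-(e-t)/h\}\,1\{e>t\}.$$

The fundamental theorem of calculus gives

$$D(e)=\int_{-T}^T\{D(t)/h+D'(t)\}\chi_t(e)\,dt.$$

Therefore, however $D$ depends on the data,

$$|\nu_\theta(D)|\le\|D\|_*\sup_{|t|\le T}|\nu_\theta(\chi_t)|.\tag{C.4}$$

Apply Lemma A.1 to $\xi_i(\theta,t)=w_iq_i(\theta)\chi_t(\varepsilon_i(\theta))$ with $v_n=Crh^{1/2}$. The first hypothesis holds because $w_i\le Cr^2$ and $r=O(h^{1/2})$. The second holds because $\int\chi_t^2f_{i\theta}\le Ch$. For the third, move $(\theta,t)$ by at most $\epsilon$. This crosses the jump of $\chi_t$ only if $\varepsilon_i$ lies in a fixed interval of length $CT\epsilon$. Otherwise it changes $\xi_i$ by at most $C\epsilon(1+|\varepsilon_i|)/h$.

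So $\sup_{\theta,t}|\nu_\theta(\chi_t)|\lesssim rh^{1/2}$. By (C.3) and (C.4), $|\nu_\theta(D)|\lesssim rh^{1/2}\Omega^k$.

*Step 4: the nonrandom function $\Phi[f]$.* This function is $\lesssim\Omega^k$ in modulus and has Lipschitz constant $\lesssim\Omega^k/b$. The variables

$$\xi_i(\theta)=w_i\big\{q_i(\theta)\Phi[f](\varepsilon_i(\theta))-q_i(0)\Phi[f](\varepsilon_i)\big\}$$

vanish unless $|\varepsilon_i|\le2T$, and in that case $|\varepsilon_i(\theta)-\varepsilon_i|\lesssim rT$. So they obey the deterministic bound

$$|\xi_i|\lesssim w_i\Omega^krT/b\lesssim w_ih^{1/2}\Omega^k,$$

and they are Lipschitz in $\theta$ with constant at most $n^C$. By Lemma A.1, their centered sum is $\lesssim rh^{1/2}\Omega^k$. Steps 2–4 prove (A.5).

*Step 5: proof of (A.6).* The second sum in (A.5) is $\lesssim r\Omega^k$ by Chebyshev's inequality. By (A.3) and (A.4),

$$\Big|q_i(\theta)\int\Phi[\tilde f]f_{i\theta}-q_i(0)\int\Phi[f]f\Big|\lesssim(h+rT)\Omega^k.$$

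Since $rT=O(h)$, (A.6) follows from (A.5). ■

**Proof of Lemma A.5.** Let $\Lambda(z)=\int_0^z\lambda_b$. For $y=\tilde f$ or $y=f$, integration by parts gives

$$\int\zeta_b[y]f=\int\Big\{G_b(y)\binom01-\Lambda(y)\zeta\Big\}f .$$

The right side contains no derivative of $y$, and it vanishes at $y=f$ by (A.2). The derivative of its integrand with respect to $y$, at $y=f$, is

$$fg_b(f)\binom01-f\lambda_b(f)\zeta=-\zeta_b .$$

Both $G_b''$ and $\Lambda''$ are $O(b^{-2})$. Taylor's theorem and $\int\zeta_bf=0$ therefore yield

$$\Big\|\int\zeta_b[\tilde f]f+\int\zeta_b\tilde f\Big\|\le\frac C{b^2}\int(\tilde f-f)^2(1+\|\zeta\|)f .$$

The weight $(1+\|\zeta\|)f$ is bounded and integrable, and $\|\bar f-f\|_\infty=O(h_0^{p+1})=O(r)$. By Lemma A.3 and (A.1), the right side is at most

$$\frac C{b^2}\Big\{\|\tilde f-\bar f\|_1\|(\tilde f-\bar f)'\|_1+r^2\Big\}\lesssim\frac{r^2\omega}{hb^2}\lesssim r(hb)^{1/4}.$$

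It remains to show that $\int\phi\tilde f=o_p(r)$ for each coordinate $\phi$ of $\zeta_b$. This integral equals $n^{-1}\sum_ju(\tilde\varepsilon_j)$ for the nonrandom function $u=k_{h_0}*\phi$. We bound the terms supplied by Lemma A.2(ii).

First, $\|u\|_\infty\le CT/b$ and $[u]\le CT/b^3$. Hence

$$|U_1(u)|+|U_2(u)|\lesssim rh^{1/2}T/b+r^2T/b^3\lesssim rb^{1/6}.$$

Next, $\zeta f$ has Lipschitz constant $O(T)$ on $[-2T,2T]$, and $\|\phi\|_1\le C/b$. So

$$\int u\zeta f=\int\phi\zeta f+O(h_0T/b)=O(1),$$

and the term in $\tilde\alpha$ is $o_p(r)$.

Finally, $\int\phi f=0$, and $|\bar f-f|\le Ch_0^{p+1}|f^{(p+1)}|+Ch_0^{p+2}$ by A1 and A6. By A8(iv),

$$\int uf=\int\phi(\bar f-f)=O\big(h_0^{p+1}+h_0^{p+2}/b\big)=o(h^{p+1})=o(r).\qquad ■$$
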